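# Limits of the Bifurcation Boundary Conditions for Constant On-Time Converters With a Small Source Impedance

Claude

*Autonomous unpublished manuscript*

SUMMARY

A DC-DC converter under constant on-time control is fed through a small source impedance $Z$. The converter is assumed to have two linear stages, to draw source current only during the on-time, and to be stable when its switching instants are frozen. Local stability of its period-one orbit is analyzed without averaging.

Under a nondegeneracy condition, which small-ripple buck converters satisfy, one passive network with $|Z|\le\varepsilon$ at all frequencies destabilizes *every* point of a prescribed compact range of stable operating points. Here $\varepsilon$ is arbitrarily small, and the period-doubling and saddle-node margins tend to their ideal-source values as $\varepsilon\to0$. If the range contains an interval of switching frequencies, the least order of such a network is $\Theta(1/\varepsilon)$.

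A bound on the impedance slope $|\nu Z'(j\nu)|$ restores stability for sufficiently small networks of any order, and the critical slope is found exactly. For a small-ripple buck converter without a ramp, it tends to $R/(D(1-D))$, where $R$ is the load and $D$ is the duty cycle.

**KEY WORDS:** DC-DC power conversion, constant on-time control, input filter, bifurcation, lower bound

# 1 Introduction

Constant on-time control (COTC) is usually designed by keeping the ramp slope away from a few instability boundaries. In [1], Fang derived exact boundaries for the period-doubling bifurcation (PDB) and the saddle-node bifurcation (SNB), generalizing approximate conditions such as those in [2]. Both come from one function $S(\lambda)$, called the S plot. For a ramp slope $m_a$, the stable sides of the boundaries are

$$S(-1)<m_a,\qquad S(1)<m_a. \tag{1}$$

For the usual buck converters with an ideal source, [1] finds that a positive ramp excludes SNB. Later work includes comparator hysteresis and saturation [3], and large-signal guarantees for current-mode control [4].

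A real source has an impedance. The standard rule for it, due to Middlebrook [5], is based on averaging. It requires the magnitude of the source impedance to be small compared with the input impedances of the converter. This paper asks whether a design based on (1) remains valid under such a rule. Three results are obtained for the converters specified in Section 2.

1. For sufficiently small impedances, a bound on the slope of the impedance guarantees stability. The critical slope is determined exactly (Theorem 1).
2. Under a nondegeneracy condition, no magnitude bound is sufficient, even when (1) is checked again with the network in place. One arbitrarily small passive network destabilizes a whole compact operating range and leaves both margins in (1) almost unchanged (Theorem 2).
3. A network of order $N$ and magnitude $\varepsilon$ destabilizes a set of switching frequencies of measure $O(N\varepsilon)$. On a frequency interval, the construction therefore has the optimal order up to a constant factor (Theorem 3).

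The starting point is that the harmonic SNB condition [1, Eq. 84] contains a derivative of the loop gain, whereas the PDB condition [1, Eq. 66] does not. The underlying mechanism, frequency pulling, is classical. The slope of the load impedance enters Kurokawa's condition for nearly sinusoidal oscillators [6], and weak delayed feedback destabilizes lasers [7]. Jönsson and Megretski [8] give rigorous sufficient robustness conditions for limit cycles of Lur'e systems. No novelty is claimed for the mechanism. What appears to be new is the sharp threshold for the switched circuit, the loss of all stable operating points while (1) holds, and the matching bound on the order.

Section 2 specifies the model. Section 3 expresses the perturbed S plot in terms of harmonics, and Section 4 constructs the passive networks. Theorem 1 is proved in Section 5, and Theorems 2 and 3 in Section 6. Section 7 treats the buck converter, and Section 8 concludes.

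# 2 Operation of COTC With a Source Network

Let $q=1$ in the ON stage and $q=0$ in the OFF stage. The converter is

$$\dot x=\big(qA_1+(1-q)A_2\big)x+qB(v_s-w),\qquad i_s=qFx,\qquad y=Cx-v_c. \tag{2}$$

Here $v_s>0$ is the source voltage, $i_s$ is the source current, $w$ is the voltage across the source network, and $v_c$ is a constant reference. Each cycle begins with an ON stage of fixed length $d$. With $t$ measured from the beginning of the cycle, the next cycle starts at the first $t\ge d$ at which $y\le m_at$.

A *network of order $N$* is a real system

$$\dot\xi=A_z\xi+B_zi_s,\qquad w=C_z\xi,\qquad Z(s)=C_z(sI-A_z)^{-1}B_z,$$

where $A_z$ is an $N\times N$ Hurwitz matrix. It is *passive* if $\mathrm{Re}\,Z(j\nu)\ge0$ for all real $\nu$. Such an impedance can be built from passive components [9]. The *magnitude* and the *slope* of a network are

$$\|Z\|=\sup_\nu|Z(j\nu)|,\qquad \Lambda(Z)=\sup_\nu|\nu Z'(j\nu)|.$$

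By the maximum principle, they bound $|Z(s)|$ and $|sZ'(s)|$ throughout $\mathrm{Re}\,s\ge0$.

An *operating point* is a triple $P=(\omega,v_s,m_a)$ with $T=2\pi/\omega>d$ and $m_a\ge0$. The duty cycle is $D=d/T$. It is assumed throughout that

$$M=e^{A_2(T-d)}e^{A_1d}$$

has spectral radius less than one.

For $Z=0$, switching with period $T$ then produces a unique periodic solution $x^0(t)$, and the corresponding reference is $v_c=Cx^0(0)-m_aT$. This solution is *regular* if $y>m_at$ on $[d,T)$ and $\dot y(T^-)<m_a$. It is then an orbit of the controlled converter. Its *poles* are the eigenvalues of the cycle-to-cycle Jacobian [1, Eq. 9]

$$\Phi=\Big(I-\frac{\dot x^0(0^-)C}{C\dot x^0(0^-)-m_a}\Big)M.$$

The point is *stable* if the solution is regular and all poles lie in the open unit disk.

For $|\lambda|\ge1$, the rank-one determinant formula gives

$$\frac{\det(\lambda I-\Phi)}{\det(\lambda I-M)}=\frac{m_a-S(\lambda)}{m_a-S(\infty)},\qquad S(\lambda):=C(I-\lambda^{-1}M)^{-1}\dot x^0(0^-). \tag{3}$$

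Hence the poles in $|\lambda|\ge1$ are the solutions of $S(\lambda)=m_a$. This is Theorem 1 of [1], except that the two exponentials are printed there in the reverse order, which matters when $A_1$ and $A_2$ do not commute. Since $S(\infty)=\dot y(T^-)<m_a$, every stable point satisfies (1).

With a network attached, the same definitions are applied to the state $X=(x,\xi)$, giving $M_Z$ and $S_Z$. The point $P$ is held fixed and $v_c$ is reset accordingly. By Lemma 1, the reset is $O(\|Z\|)$.

An *operating range* $\mathcal P$ is a nonempty compact set of operating points that are stable for $Z=0$. Its set of frequencies is denoted by $\Omega$. Any compact set of pairs $(\omega,v_s)$ satisfying the above assumptions gives such a range when $m_a$ is large enough.

Constants in $O(\cdot)$ may depend on the converter and on $\mathcal P$, but not on the order of the network. Write $\langle n\rangle=1+|n|$.

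# 3 Exact Sampled-Data Dynamics With a Source Network

## 3.1 Steady-State Analysis

The harmonics of the nominal source current are

$$J_n=\frac1T\int_0^dFx^0(t)e^{-jn\omega t}dt.$$

With the switching instants frozen, a source voltage $e^{jn\omega t}$ contributes to $Cx(0)$ the amount

$$H_n=\frac1T\int_0^d\psi(t)e^{jn\omega t}dt,\qquad \psi(t)=TC(I-M)^{-1}e^{A_2(T-d)}e^{A_1(d-t)}B.$$

Both sequences are $O(1/\langle n\rangle)$. Define

$$\gamma_n=H_nJ_n,\qquad W=\sum_{n\ne0}|\gamma_n|. \tag{4}$$

Then $\gamma_{-n}=\overline{\gamma_n}$ and $\gamma_n=O(\langle n\rangle^{-2})$.

**Lemma 1** *There is $\varepsilon_0>0$ such that the following holds for $P\in\mathcal P$ and $\|Z\|\le\varepsilon\le\varepsilon_0$. The matrix $M_Z$ has spectral radius less than one, and the periodic solution is regular. Its converter component $x^Z$ and its source current harmonics $J_n^Z$ satisfy*

$$\|x^Z-x^0\|_\infty+\|\dot x^Z-\dot x^0\|_2=O(\varepsilon),\qquad J_n^Z=J_n+O(\varepsilon/\langle n\rangle).$$

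*Proof:* All function spaces consist of $T$-periodic functions. Let $A(t)=qA_1+(1-q)A_2$. Its transition matrix $\Psi(t,\sigma)$ decays exponentially, uniformly on $\mathcal P$. For $\mathrm{Re}\,s\ge0$, the periodic solution of $\dot u+su=A(t)u+f$ is

$$(\mathcal L_sf)(t)=\int_{-\infty}^te^{-s(t-\sigma)}\Psi(t,\sigma)f(\sigma)\,d\sigma. \tag{5}$$

The operators $\mathcal L_s:L^2\to L^\infty$ are uniformly bounded.

Let $Z_s$ multiply the $n$-th Fourier coefficient by $Z(s+jn\omega)$. Its norm on $L^2$ is at most $\varepsilon$. Thus $\mathcal N_s=\mathcal L_s\,qB\,Z_s\,qF$ has norm $O(\varepsilon)$ on $L^\infty$. For small $\varepsilon$, the operator $\mathcal L_s^Z=(I+\mathcal N_s)^{-1}\mathcal L_s$ exists, and

$$\|\mathcal L_s^Zf-\mathcal L_sf\|_\infty=O(\varepsilon)\,\|\mathcal L_sf\|_\infty. \tag{6}$$

An eigenvalue $e^{sT}$ of $M_Z$ with $\mathrm{Re}\,s\ge0$ would give a nonzero homogeneous solution $e^{st}(u,\eta)$ with $u,\eta$ periodic. The network equation determines $\eta$ from $u$ and gives $C_z\eta=Z_sqFu$. Then $(I+\mathcal N_s)u=0$, so $u=0$ and $\eta=0$. This is a contradiction.

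Next, $x^Z=\mathcal L_0^Z(qBv_s)$, so $x^Z-x^0=O(\varepsilon)$ uniformly. Also $w=Z_0qFx^Z$ is $O(\varepsilon)$ in $L^2$, and (2) gives the bound on the derivative. The function $qF(x^Z-x^0)$ therefore has size and total variation $O(\varepsilon)$, which gives the bound on its harmonics.

Finally, $\dot x=A_2x$ in the OFF stage. Hence $y-m_at$ changes by $O(\varepsilon)$ in $C^1[d,T]$, and it still vanishes at $T$. Regularity persists by compactness of $\mathcal P$. □

## 3.2 Small-Signal Analysis

Let $Z[a,b]=(Z(a)-Z(b))/(a-b)$, with $Z[a,a]=Z'(a)$. Define

$$\Delta_n(s)=jn\omega\,Z[s+jn\omega,\,jn\omega],\qquad G(s)=\sum_{n\ne0}\frac{|\Delta_n(s)|}{n^2},$$

$$E(s)=\sum_{n,k\in\mathbb Z}\frac{|Z(s+jn\omega)-Z(jk\omega)|}{\langle n\rangle\langle n-k\rangle^4}.$$

The terms with $k=n$ show that

$$|s|\,G(s)=O(E(s)). \tag{7}$$

**Lemma 2** *In the setting of Lemma 1, let $\mathrm{Re}\,s\ge0$ and $|s|\le\omega/2$. Then*

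$$S_Z(e^{sT})=S(e^{sT})+\frac1T\sum_{n\ne0}\gamma_n\Delta_n(s)+O\big(\varepsilon+E(s)+\varepsilon G(s)\big). \tag{8}$$

*If also $\Lambda(Z)\le\Lambda$, then*

$$|\Delta_n(s)|\le\frac{\Lambda}{1-|s|/\omega}, \tag{9}$$

*and both $E(s)$ and the error in (8) are $O(\sqrt\varepsilon)$, with constants depending on $\Lambda$.*

*Proof:* Fix a smooth function $\rho$ of integral one, supported in $(d,\min_{\mathcal P}T)$. Let $\phi$ be the periodic extension of $e^{s(T-t)}\rho(t)$ from $[0,T]$. Its Fourier coefficients satisfy

$$\phi_l=O(\langle l\rangle^{-4}),\qquad \phi_0=1/T+O(|s|).$$

Let $\mathcal A(t)$ be the state matrix of the combined system, and let $X=(x^Z,\xi)$ be its periodic solution. Let $U=(u,\eta)$ be the periodic solution of

$$\dot U+sU=\mathcal A(t)U+\phi\dot X.$$

In the OFF stage, $\dot X$ solves the homogeneous state equation. Variation of constants, applied to $e^{st}U$, therefore gives

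$$e^{sT}U(0)=M_ZU(0)+e^{sT}\dot X(0^-).$$

By (3), $Cu(0)=S_Z(e^{sT})$.

The $k$-th Fourier coefficient of $\dot\xi$ is $jk\omega(jk\omega I-A_z)^{-1}B_zJ_k^Z$. The resolvent identity gives

$$C_z(aI-A_z)^{-1}(bI-A_z)^{-1}B_z=-Z[a,b].$$

Solving the equation for $\eta$, one obtains $C_z\eta=Z_sqFu-r$, where $r\in L^2$ has the coefficients

$$r_n=\sum_k\phi_{n-k}\,jk\omega J_k^Z\,Z[s+jn\omega,\,jk\omega].$$

Thus $u=\mathcal L_s^Z(\phi\dot x^Z+qBr)$. With $H_n^Z(s)=C\big(\mathcal L_s^Z(qBe^{jn\omega t})\big)(0)$, this gives the exact formula

$$S_Z(e^{sT})=C\big(\mathcal L_s^Z(\phi\dot x^Z)\big)(0)+\sum_nH_n^Z(s)\,r_n. \tag{10}$$

For $Z=0$, the first term is $S(e^{sT})$. By Lemma 1 and (6), it is $S(e^{sT})+O(\varepsilon)$ in general.

Integrate (5) by parts on each ON interval. This shows that $\mathcal L_s(qBe^{jn\omega t})$ and its derivative with respect to $s$ are uniformly $O(1/\langle n\rangle)$. By (6),

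$$H_n^Z(s)=H_n+O\big((\varepsilon+|s|)/\langle n\rangle\big).$$

Now insert $r_n$ into (10). For $k\ne n$, one has $|s+j(n-k)\omega|\ge\omega/2$ and $kJ_k^Z=O(1)$. These terms total $O(E(s))$. The term $k=n=0$ vanishes, and the term $k=n\ne0$ is

$$\Big(\frac{\gamma_n}{T}+O\Big(\frac{\varepsilon+|s|}{n^2}\Big)\Big)\Delta_n(s).$$

Together with (7), this proves (8).

Suppose $\Lambda(Z)\le\Lambda$. Averaging $Z'$ over the segment from $jn\omega$ to $s+jn\omega$ gives (9).

If $\langle n-k\rangle\le|n|/2$, the segment from $jk\omega$ to $s+jn\omega$ has length at most $\langle n-k\rangle\omega$ and distance at least $|n|\omega/2$ from zero. Hence

$$|Z(s+jn\omega)-Z(jk\omega)|=O(\langle n-k\rangle/\langle n\rangle).$$

In the other case, $\langle n-k\rangle/\langle n\rangle\ge1/3$, and the same estimate follows from the bound $2\varepsilon$. Taking the geometric mean of this estimate and $2\varepsilon$ gives

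$$E(s)=O(\sqrt\varepsilon)\sum_{n,k}\langle n\rangle^{-3/2}\langle n-k\rangle^{-7/2}=O(\sqrt\varepsilon).$$

Since $G=O(1)$ by (9), the proof is complete. □

Stability will be checked on the unit circle, as in the discrete-time Nyquist analysis discussed in [10]. By Lemma 1 and Rouché's theorem in the variable $1/\lambda$, a point of $\mathcal P$ remains stable if $\|Z\|\le\varepsilon_0$ and

$$|S_Z(\lambda)-S(\lambda)|<|m_a-S(\lambda)|\qquad\text{for all }|\lambda|=1. \tag{11}$$

# 4 Passive Networks With Prescribed Echoes

An *echo pattern* is a sequence $g=(g_\ell)_{\ell\ge1}$ of smooth complex functions with compact support in $(0,\infty)$, only finitely many of which are nonzero. Extend them by $g_\ell(-\nu)=\overline{g_\ell(\nu)}$. The function $g_\ell$ will be the frequency profile of a weak echo with delay $\ell\tau$. A unit of time is fixed in this section.

**Lemma 3** *For every echo pattern and all large $\tau$, there is a passive network $Z_\tau$ of order $O(\tau)$ such that*

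$$\|Z_\tau\|=O(1/\tau),\qquad \Lambda(Z_\tau)\le\sup_\nu|\nu|\sum_\ell\ell|g_\ell(\nu)|+o(1),$$

$$Z_\tau'(j\nu+z/\tau)=-\sum_\ell\ell g_\ell(\nu)e^{-j\ell\nu\tau}e^{-\ell z}+o(1). \tag{12}$$

*The constants depend on the pattern. The error in (12) is uniform for real $\nu$ and for $z$ in bounded subsets of $\mathrm{Re}\,z\ge0$.*

*Proof:* Put $\nu=\tan(\alpha/2)$, so that $(1-j\nu)/(1+j\nu)=e^{-j\alpha}$. The function

$$f_\tau(\alpha)=\frac{(1+j\nu)^2}{\tau}\sum_\ell g_\ell(\nu)e^{-j\ell\nu\tau}$$

is smooth and vanishes near $\alpha=\pm\pi$. Write $f_\tau=\sum_kb_ke^{-jk\alpha}$. The coefficients are real by conjugate symmetry.

The integrals defining $b_k$ have phases $k\alpha-\ell\tau\tan(\alpha/2)$. On the supports of the integrands, the derivative of $\ell\tau\tan(\alpha/2)$ lies in $[\tau/2,K\tau]$ for a constant $K$. If $k<0$ or $k>2K\tau$, the phase derivative has modulus at least a constant times $\tau+|k|$, and the higher derivatives are $O(\tau)$. Four integrations by parts give $b_k=O((\tau+|k|)^{-4})$ for these $k$.

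Let $h_\tau(\zeta)=\sum_{0\le k\le2K\tau}b_k\zeta^k$. Then $h_\tau(e^{-j\alpha})-f_\tau(\alpha)=O(\tau^{-2})$ in $C^1$. In particular, $\beta:=\max_{|\zeta|=1}|h_\tau(\zeta)|=O(1/\tau)$. Define

$$Z_\tau(s)=\frac{1}{(1+s)^2}\,h_\tau\Big(\frac{1-s}{1+s}\Big)+\frac{\beta}{1+s}.$$

This function is real rational, stable and strictly proper. Its order is $O(\tau)$ and its magnitude is at most $2\beta$. At $s=j\nu$, the first term has modulus at most $\beta/(1+\nu^2)$, which is the real part of the second term. Hence $Z_\tau$ is passive.

Differentiation along the imaginary axis gives

$$Z_\tau'(j\nu)=-\sum_\ell\ell g_\ell(\nu)e^{-j\ell\nu\tau}+O\Big(\frac1{\tau(1+\nu^2)}\Big),$$

which proves the slope bound.

The error in (12) is analytic in $z$ and bounded on $\mathrm{Re}\,z\ge0$, uniformly in $\nu$ and $\tau$. At $z=j\sigma$, it is $O((1+|\sigma|)/\tau)$. By the Poisson integral formula, it tends to zero uniformly on bounded subsets of the half-plane. □

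Let $\theta=\omega\tau$ modulo $2\pi$, and define the real polynomial

$$p(\zeta)=\sum_\ell p_\ell\,(1-\zeta^\ell),\qquad p_\ell=\frac2T\,\mathrm{Re}\sum_{n\ge1}jn\omega\,\gamma_n\,g_\ell(n\omega)e^{-jn\ell\theta}. \tag{13}$$

Integrating (12) gives, for each $n$,

$$\Delta_n(z/\tau)=-jn\omega\sum_\ell g_\ell(n\omega)e^{-jn\ell\theta}\,\frac{1-e^{-\ell z}}{z}+o(1).$$

By (9), the sum in (8) has uniformly small tails. Therefore

$$m_a-S_{Z_\tau}(e^{zT/\tau})=m_a-S(1)+\frac{p(e^{-z})}{z}+o(1), \tag{14}$$

uniformly on $\mathcal P$ and on bounded subsets of $\mathrm{Re}\,z\ge0$. At $z=0$, the quotient means $\sum_\ell\ell p_\ell$.

# 5 Boundary Condition in Terms of the Impedance Slope

**Theorem 1** *Let $P$ be stable for $Z=0$, and define*

$$\Lambda_*=\frac{T\,(m_a-S(1))}{W}, \tag{15}$$

*with $\Lambda_*=\infty$ if $W=0$.*

*(i) If $\Lambda<\Lambda_*$, there is $\varepsilon>0$ such that $P$ is stable for every network with $\|Z\|\le\varepsilon$ and $\Lambda(Z)\le\Lambda$. The network may have any order and need not be passive.*

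*(ii) If $\Lambda>\Lambda_*$, then for every $\varepsilon>0$ some passive network with $\|Z\|\le\varepsilon$ and $\Lambda(Z)\le\Lambda$ produces a real pole greater than one. Another such network produces a pole equal to one.*

*Proof:* (i) Put $\lambda=e^{j\nu T}$ with $|\nu|\le\omega/2$. By Lemma 2,

$$|S_Z(\lambda)-S(\lambda)|\le\frac{\Lambda W}{T(1-|\nu|/\omega)}+O(\sqrt\varepsilon).$$

Since $\Lambda W/T<m_a-S(1)$, there is $\nu_0>0$ such that (11) holds for $|\nu|\le\nu_0$ and all small $\varepsilon$.

For $\nu_0\le|\nu|\le\omega/2$, (7) gives $G(j\nu)=O(\sqrt\varepsilon/\nu_0)$. Hence $S_Z-S$ tends to zero uniformly there. The function $m_a-S$ has no zero on the unit circle, so (11) holds on the whole circle for small $\varepsilon$.

(ii) Choose $\Lambda'\in(\Lambda_*,\Lambda)$ and an integer $n_1$ such that

$$\Lambda'\sum_{0<|n|\le n_1}|\gamma_n|>T(m_a-S(1)).$$

Use a single echo $g_1$, made of narrow bumps at $\omega,\dots,n_1\omega$, with

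$$\nu|g_1(\nu)|\le\Lambda',\qquad -jn\omega\gamma_ng_1(n\omega)=\Lambda'|\gamma_n|\quad(1\le n\le n_1).$$

Let $\tau\to\infty$ through multiples of $T$, so that $\theta=0$. By Lemma 3, $Z_\tau$ eventually satisfies both bounds. By (14),

$$S_{Z_\tau}(1)\to S(1)+\frac{\Lambda'}{T}\sum_{0<|n|\le n_1}|\gamma_n|>m_a.$$

Regularity gives $S_{Z_\tau}(\infty)<m_a$, so there is a pole in $(1,\infty)$. Finally, $S_{\sigma Z_\tau}(1)$ is continuous in $\sigma\in[0,1]$, and it equals $m_a$ for some $\sigma\in(0,1)$. □

As a design rule, the condition $\Lambda<\Lambda_*$ reads

$$m_a>S(1)+\frac{\Lambda W}{T}. \tag{16}$$

By part (ii), the coefficient $W/T$ cannot be reduced.

# 6 Instability Over a Whole Operating Range

The network in Theorem 1(ii) is tuned to one frequency, and the SNB condition detects it. Both limitations are removed below.

One echo acting on one harmonic is not enough. The zeros of (14) are then governed by $z+c(1-e^{-z})=0$, where $c$ oscillates with $\theta$. This equation has no root with $\mathrm{Re}\,z>0$ when $c\ge0$. The construction instead uses echoes at several harmonics, whose steady-state effects cancel while their delays differ.

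## 6.1 A Network Undetected by the PDB and SNB Conditions

An operating range is *nondegenerate* if, at each of its points, $\gamma_1\ne0$ and $\gamma_n\ne0$ for infinitely many $n$.

**Theorem 2** *Let $\mathcal P$ be a nondegenerate operating range. There is a constant $K$ such that, for every sufficiently small $\varepsilon>0$, one passive network $Z$ has the following properties.*

*(i) Its order is at most $K/\varepsilon$, and $\|Z\|\le\varepsilon$, $\Lambda(Z)\le K$.*

*(ii) At every $P\in\mathcal P$, the unique $T$-periodic solution is regular and has a pole outside the closed unit disk.*

*(iii) As $\varepsilon\to0$, $\max_{\mathcal P}|S_Z(\pm1)-S(\pm1)|\to0$. In particular, $S_Z(-1)<m_a$ and $S_Z(1)<m_a$ throughout $\mathcal P$.*

The proof uses the following lemma. Its rescaling argument is familiar from equations with a large delay [11].

**Lemma 4** *Let $\mathcal F$ be a compact set of nonzero polynomials of bounded degree, each satisfying $p(1)=p'(1)=0$. For all sufficiently large $\kappa$, every function $z+\kappa p(e^{-z})$ with $p\in\mathcal F$ has a zero in $\mathrm{Re}\,z>0$.*

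*Proof:* Fix $p_*\in\mathcal F$. Near zero, $p_*(e^{-z})=cz^r(1+O(z))$ with $c\ne0$ and $r\ge2$. Its real part therefore takes both signs in the right half-plane. By connectedness, $p_*(e^{-z_0})=-jb$ for some real $b$ and some $z_0$ with $\mathrm{Re}\,z_0>0$.

Choose an integer $k$ with $|2\pi k-\kappa b|\le\pi$, and put $z=z'+2\pi jk$. The equation becomes

$$p(e^{-z'})+jb+\frac{z'+j(2\pi k-\kappa b)}{\kappa}=0.$$

Take a small circle around $z_0$, inside the right half-plane, on which $p_*(e^{-z'})+jb$ does not vanish. By Rouché's theorem, the equation has a root inside this circle for all $p$ near $p_*$ and all large $\kappa$. Finitely many such neighborhoods cover $\mathcal F$. □

*Proof of Theorem 2:* One has $\gamma_n=v_s\hat\gamma_n(\omega)$, where $\hat\gamma_n$ is smooth on the open set of frequencies for which $T>d$ and $M$ has spectral radius less than one.

*Step 1: Cancellation.* Call a pattern *balanced* if

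$$\sum_{n\mid k}\hat\gamma_n(\omega)\,g_{k/n}(n\omega)=0\qquad\text{for all }k\ge1,\ \omega\in\Omega, \tag{17}$$

where $n$ runs over the positive divisors of $k$. Grouping the terms of (13) by $k=n\ell$ gives, for a balanced pattern,

$$\sum_\ell\ell p_\ell=\frac{2\omega v_s}{T}\,\mathrm{Re}\sum_{k\ge1}jk\,e^{-jk\theta}\sum_{n\mid k}\hat\gamma_n(\omega)g_{k/n}(n\omega)=0.$$

Thus $p(1)=p'(1)=0$ for every $P$ and $\theta$. It remains to find a balanced pattern for which $p$ is never the zero polynomial.

*Step 2: A balanced pattern that acts near a given frequency.* Let $\omega_0\in\Omega$. Choose $n_0$ with $n_0\omega_0>\max\Omega$ and $\hat\gamma_{n_0}(\omega_0)\ne0$. Take $g_1$ supported in a small interval around $n_0\omega_0$, lying above $\Omega$. It can be chosen so that, for $\omega$ in a neighborhood $O$ of $\omega_0$,

$$j\hat\gamma_{n_0}(\omega)g_1(n_0\omega)=1,\qquad g_1(n\omega)=0\quad(n\ge1,\ n\ne n_0).$$

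Let $\chi$ be a smooth function equal to one on $\Omega$, with compact support in the set where $\hat\gamma_1$ is defined and nonzero. For $k\ge2$, define recursively

$$g_k(\nu)=-\frac{\chi(\nu)}{\hat\gamma_1(\nu)}\sum_{n\mid k,\ n>1}\hat\gamma_n(\nu)\,g_{k/n}(n\nu),$$

with $g_k=0$ outside the support of $\chi$. This is the usual recursion for inverting a Dirichlet convolution.

By induction, $g_k(\nu)\ne0$ implies $k\nu\in\mathrm{supp}\,g_1$. The support of $\chi$ is bounded away from zero, so only finitely many $g_k$ are nonzero. Equation (17) holds for $k=1$ because $g_1$ vanishes on $\Omega$, and for $k\ge2$ by construction. The pattern is therefore balanced on all of $\Omega$, and

$$p_1=\frac{2n_0\omega v_s}{T}\cos(n_0\theta)\qquad(\omega\in O). \tag{18}$$

*Step 3: All frequencies and all phases.* To *stretch* a pattern by a positive integer $u$, move $g_\ell$ to the index $u\ell$ and put zero at the other indices. Stretching preserves (17). By (13), the new coefficient at index $u\ell$ is the old $p_\ell$ evaluated at $u\theta$.

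Cover $\Omega$ by finitely many neighborhoods $O_i$ from Step 2, with associated integers $n_i$. Choose an even integer $b$ larger than every index used by their patterns. For each $i$, stretch the $i$-th pattern once by $b^{2i}$ and once by $b^{2i+1}$. Add all the resulting patterns. The sum is balanced, and its summands occupy disjoint sets of indices.

Let $\omega\in O_i$. By (18), the coefficients at the indices $b^{2i}$ and $b^{2i+1}$ are positive multiples of $\cos\vartheta$ and $\cos b\vartheta$, where $\vartheta=n_ib^{2i}\theta$. If $\cos\vartheta=0$, then $\cos b\vartheta=\pm1$, because $b$ is even. Hence $p\ne0$ for every $(P,\theta)$.

*Step 4: Instability.* The number $\mu=m_a-S(1)$ is positive and continuous on $\mathcal P$. The polynomials $p/\mu$ form a compact family satisfying the assumptions of Lemma 4. Fix $\kappa$ from that lemma, and apply Lemma 3 to the pattern $\kappa g$.

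Suppose that there are $\tau_i\to\infty$ and $P_i\in\mathcal P$ with no pole in $|\lambda|>1$. Pass to a subsequence on which $P_i$ and $\omega_i\tau_i$ modulo $2\pi$ converge. By (14), the functions

$$z\mapsto m_{a,i}-S_{Z_{\tau_i}}(e^{zT_i/\tau_i})$$

converge locally uniformly on $\mathrm{Re}\,z>0$ to $\mu+\kappa p(e^{-z})/z$.

This limit has a zero by Lemma 4. It is not identically zero, since it tends to $\mu$ as $z\to+\infty$. By Hurwitz's theorem, the approximating functions eventually have zeros in $\mathrm{Re}\,z>0$. By (3), these give poles in $|\lambda|>1$, a contradiction. With Lemma 1, this proves (ii) for all large $\tau$.

*Step 5: The two margins.* At $z=0$, (14) and Step 1 give $S_{Z_\tau}(1)-S(1)\to0$ uniformly. At $s=j\omega/2$, (7) and Lemma 2 give $S_{Z_\tau}(-1)-S(-1)=O(\tau^{-1/2})$. This proves (iii). Taking $\tau$ to be a sufficiently large constant times $1/\varepsilon$ gives (i). □

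Since the periodic solution is unique, no setting of $v_c$ yields a stable period-one orbit whose operating point lies in $\mathcal P$.

## 6.2 Lower Bound on the Network Order

**Theorem 3** *For every operating range $\mathcal P$, there is a constant $K'$ with the following property. Let $Z$ be any network of order $N$. The set of frequencies $\omega$ at which some point $(\omega,v_s,m_a)\in\mathcal P$ is not stable has outer measure at most $K'N\|Z\|$.*

The proof combines Lemma 2 with two classical devices: a bound on the length of a rational curve [12], and the truncation of Stein and Weiss for adding weak-type estimates [13].

*Proof:* Put $\varepsilon=\|Z\|$. Since $\Omega$ is bounded, one may assume that $N\varepsilon$ is less than a small constant, by enlarging $K'$.

The real and imaginary parts of $Z(j\nu)$ are real rational functions of degree at most $2N$, with values in $[-\varepsilon,\varepsilon]$. Each is constant or takes every value at most $2N$ times. Hence

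$$V:=\int_{-\infty}^\infty|Z'(j\nu)|\,d\nu\le8N\varepsilon.$$

Let $|\nu|\le\omega/2$. For fixed $l=n-k$, the intervals between $\nu+n\omega$ and $k\omega$ cover each point at most $2\langle l\rangle$ times. Therefore $E(j\nu)=O(V)$, and (8) gives

$$|S_Z(e^{j\nu T})-S(e^{j\nu T})|=O\big(N\varepsilon+G(j\nu)\big).$$

The right side of (11) has a positive lower bound on $\mathcal P$. At a point that is not stable, $G(j\nu)$ must therefore exceed a fixed positive constant for some $|\nu|\le\omega/2$.

Let $f^*$ be the uncentered Hardy–Littlewood maximal function of the even function $|Z'(j\,\cdot)|$, and put $u_n(\omega)=nf^*(n\omega)$. Then $|\Delta_{\pm n}(j\nu)|\le\omega u_n(\omega)$. Thus every frequency in question satisfies

$$\sum_{n\ge1}\frac{u_n(\omega)}{n^2}\ge3c \tag{19}$$

for a constant $c>0$ depending only on the converter and $\mathcal P$. The maximal inequality $|\{f^*>t\}|\le2V/t$ gives $|\{u_n>t\}|\le2V/t$ for every $n$ and $t>0$.

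Discard the frequencies at which $u_n>cn^2$ for some $n$. Their measure is $O(V)$. In (19), the terms with $u_n\le c$ total less than $2c$. At each remaining frequency, therefore,

$$\sum_{n\ge1}n^{-2}u_n\,\mathbf 1_{\{c<u_n\le cn^2\}}\ge c.$$

On the other hand,

$$\int u_n\mathbf 1_{\{c<u_n\le cn^2\}}\,d\omega\le 2V+\int_c^{cn^2}\frac{2V}{t}\,dt=2V(1+2\ln n).$$

The series $\sum n^{-2}(1+2\ln n)$ converges. By Markov's inequality, the remaining frequencies also have measure $O(V)=O(N\varepsilon)$. □

Theorems 2 and 3 together give the following.

**Corollary 1** *Let $\mathcal P$ be nondegenerate, and let $\Omega$ have positive measure. As $\varepsilon\to0$, the least order of a passive network with $\|Z\|\le\varepsilon$ that destabilizes every point of $\mathcal P$ is $\Theta(1/\varepsilon)$.*

# 7 Application to the Buck Converter

Consider the buck converter of [1], in continuous conduction with load $R$. Here $A_1=A_2=A$ is Hurwitz, $Fx=i_L$, and $-FA^{-1}B=1/R$. Let $k_0=-CA^{-1}B$. Output voltage feedback (V-COTC) has $k_0=1$. Inductor current feedback (C-COTC) has $k_0=R_i/R$, where $R_i$ is the sensing resistance.

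**Corollary 2** *Fix the circuit, and let $D$ lie in a compact subset of $(0,1)$. For all sufficiently small $T$, the nondegeneracy conditions hold. At stable operating points, uniformly in $v_s>0$ and $m_a\ge0$,*

$$\Lambda_*=\frac{R}{D(1-D)}\Big(1+\frac{m_aT}{k_0Dv_s}\Big)\big(1+O(T)\big). \tag{20}$$

*Proof:* Since $T(I-e^{AT})^{-1}=-A^{-1}+O(T)$, one has, uniformly in $t$,

$$\psi(t)=k_0+O(T),\qquad x^0(t)=v_s\big(-DA^{-1}B+O(T)\big).$$

From (3) and $\dot x^0(0^-)=Ax^0(0)$, it follows that $-TS(1)=k_0Dv_s(1+O(T))$.

Let $q_n$ be the Fourier coefficients of $q$. By Parseval's identity, the sequences $H_n-k_0\overline{q_n}$ and $J_n/v_s-(D/R)q_n$ are $O(T)$ in $\ell^2$. Also $\sum_{n\ne0}|q_n|^2=D(1-D)$. The Cauchy–Schwarz inequality gives

$$W=\frac{k_0Dv_s}{R}D(1-D)\big(1+O(T)\big),$$

which proves (20). In the same way,

$$\gamma_1=\frac{k_0Dv_s}{R}\,\frac{\sin^2\pi D}{\pi^2}\big(1+O(T)\big)\ne0. \tag{21}$$

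For small $T$, both $i_L$ and $\psi$ are positive on $[0,d]$. At fixed $T$, integration by parts gives

$$2\pi n|J_n|=|i_L(0)-i_L(d)e^{-j2\pi nD}|+O(1/n),$$

$$2\pi n|H_n|=|\psi(0)-\psi(d)e^{j2\pi nD}|+O(1/n).$$

For every $D\in(0,1)$, infinitely many $n$ satisfy $\cos2\pi nD\le0$. For these $n$, the two moduli on the right are at least $i_L(0)$ and $\psi(0)$. Hence infinitely many $\gamma_n$ are nonzero. □

**Example 1.** (*SNB with a positive ramp and one small resonator.*) A parallel RLC circuit in series with the source has

$$Z(s)=\frac{R_p}{1+Q(s/\omega_0+\omega_0/s)}.$$

With $u=\nu/\omega_0-\omega_0/\nu$, one has

$$|\nu Z'(j\nu)|=\frac{QR_p\sqrt{u^2+4}}{1+Q^2u^2}.$$

For $Q\ge1$, it follows that $\|Z\|=R_p$ and $\Lambda(Z)=2QR_p$.

Take a stable point with $\gamma_1\ne0$. Fix $\Lambda=2QR_p$ and a real number $a$, put $\omega_0=\omega(1+a/(2Q))$, and let $Q\to\infty$. Then $R_p\to0$, $\Delta_1(0)\to-j\Lambda/(1-ja)^2$, and $\Delta_n(0)\to0$ for $|n|\ge2$. Lemma 2 gives

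$$S_Z(1)\to S(1)+\frac{2\Lambda}{T}\,\mathrm{Re}\,\frac{-j\gamma_1}{(1-ja)^2}.$$

The real part is positive for some $a$. Whatever the ramp slope, a large enough $\Lambda$ then gives a pole greater than one, with $R_p$ arbitrarily small. Reducing $R_p$ gives a pole equal to one, which is the SNB boundary.

For the buck converter, take $a=1/\sqrt3$ and use (21). The limit exceeds $m_a$ when

$$QR_p>\frac{2\pi^2}{3\sqrt3}\,\frac{R}{\sin^2\pi D}\Big(1+\frac{m_aT}{k_0Dv_s}\Big)\big(1+O(T)\big).$$

For $R=0.5\ \Omega$, $D=0.4$ and a negligible ramp amplitude, the leading term is about $2.1\ \Omega$. The averaged low-frequency rule compares $R_p$ alone with $R/D^2\approx3.1\ \Omega$. The quantity that matters here is the product $QR_p$. □

# 8 Conclusion

For the nondegenerate COTC converters considered here, the PDB and SNB conditions cannot be turned into a stability guarantee by adding a bound on the magnitude of the source impedance. An arbitrarily small passive network can preserve both conditions and destabilize a whole compact operating range. On a frequency interval, order $\Theta(1/\varepsilon)$ is necessary and sufficient for this. For sufficiently small networks, a nominally stable design is protected by the slope condition (16), whose constant is sharp.

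The results concern small-signal stability. The unstable poles exhibited in Theorem 2 lie within $O(\varepsilon)$ of one, so they grow slowly, and the resulting large-signal motion is not determined. The admissible $\varepsilon$ in Theorem 1 is not optimized, and the case $\Lambda=\Lambda_*$ is left open.
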